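\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Prob}[1]{\mathrm{Pr}\{#1\}}
\newcommand{\Exp}[1]{\mathrm{E}\{#1\}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\DDD}{\textsc{D$^3$sync}}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Limits of Discrete Dithered Desynchronization with Stale Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Discrete Dithered Desynchronization (\DDD) algorithm of Ashkiani and Scaglione divides $L$ slots among $N$ nodes. Its convergence to shares that differ by at most one slot was proved under the assumption that each node knows a counter value that has not yet been announced. This paper analyzes the algorithm for $N\ge3$ when nodes use the firing times they have heard. Convergence survives if $N$ divides $L$. Otherwise it fails, provided that $N$ is odd, or the inertia $\alpha$ is at least $1/3$, or $N$ exceeds an explicit threshold of order $1/\alpha$. The long-run spread of the shares is then almost surely equal to the smallest odd integer not below $1/\alpha$, and a fair schedule stays free of collisions if and only if $\alpha(2\lfloor L/N\rfloor-1)\ge1$. For large $N$ and $L/N$ bounded away from the integers, no conditionally unbiased quantizer of bounded variance gives a smaller spread.
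\end{abstract}
\begin{IEEEkeywords}
Desynchronization, dithered quantization, stale information, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
Desynchronization lets a network build a Time Division Multiple Access (TDMA) schedule without a coordinator. In the \textsc{Desync} algorithm \cite{desync,patel}, each node fires once per frame and moves its next firing toward the midpoint of the firings just before and just after its own. One of these two inputs is \emph{stale}: when a node updates, its predecessor has already moved, and the move will not be heard until the next frame. In continuous time the algorithm converges all the same \cite{patel}. Deligiannis et al.\ \cite{fast} describe the staleness in detail and, after altering the update of one node, bound the convergence time.

For a frame of $L$ indivisible slots, Ashkiani and Scaglione \cite{AS} proposed \DDD, which rounds the \textsc{Desync} update with a dithered quantizer. Adapting the analysis of quantized consensus \cite{quant}, they proved almost sure absorption in the fair schedules, where the shares of the $N$ nodes differ by at most one slot. For a fixed inertia $\alpha$, they bounded the expected number of updates by $\mathcal{O}(N^4(L-N)^2)$. They note that a node can only estimate the counter of its predecessor, and they assume the estimate to be exact, treating this as an idealization of the physical layer. However, the predecessor's move depends on its private dither, which even a perfect receiver cannot observe in time. To our knowledge, the algorithm has not been analyzed without this assumption.

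The closest related process is diffusion load balancing with randomized rounding of the edge flows. The general discrepancy bounds for that process grow with the network size \cite{SS}, and on tori it can deviate polylogarithmically from the unrounded process \cite{FGS}. Stochastic rounding errors in the heat equation are estimated in \cite{CG}. Discrepancy $3$ is known for balancing along matchings \cite{almost}, but there, as in \cite{AS}, every exchange uses current values and cannot widen the range of the loads. Stale updates lack this property.

This paper determines how much of the guarantee of \cite{AS} extends to stale information. The answer is governed by the integer
\begin{equation}\label{eq:K}
K=\Big\lceil\frac{1-\alpha}{2\alpha}\Big\rceil,\qquad (2K-1)\alpha<1\le(2K+1)\alpha .
\end{equation}
We prove a maximum principle with slack $K$, which eventually confines all shares to $[\lfloor L/N\rfloor-K,\lceil L/N\rceil+K]$. Our main result is the matching lower bound. If $N\nmid L$, and $N$ is odd or $\alpha\ge1/3$ or $N\ge10K+12$, then both endpoints recur forever from every initial schedule. This yields an exact threshold for collisions. When $N$ is large and $L/N$ is bounded away from the integers, adjacent shares differ by at least $2K+1$ at an expected fraction of the firings that does not vanish with $N$. The last statement holds for every conditionally unbiased quantizer of bounded variance, so dithering is optimal in that class.

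Section \ref{sec:model} describes the algorithm. Section \ref{sec:range} finds the limiting range of the shares. Section \ref{sec:rate} treats general quantizers and bounds the convergence time when $N\mid L$. Section \ref{sec:ex} gives an example, and Section \ref{sec:end} concludes. The longer proofs are in the appendices.

\section{The Algorithm with Stale Information}\label{sec:model}
Consider a fully connected network of $N\ge3$ nodes with aligned slots of unit length and error-free reception. Let $\alpha\in(0,1)$ and $\rho=(1-\alpha)/2$, and write $L=\ell N+r$ with $0\le r<N$. The dithered quantizer $\Q(x)$ returns $\lfloor x\rfloor$ or $\lceil x\rceil$ with mean $x$, using fresh randomness each time. Thus an integer $j$ is a \emph{possible} value of $\Q(x)$ if and only if $|j-x|<1$.

Let $t_0,t_1,\dots$ be the firing times, where firing $n$ belongs to node $n\bmod N$. The share that it opens is the \emph{gap} $g_n=t_{n+1}-t_n$. Put $d_n=g_n-g_{n-1}$. At time $t_{n+1}$ the node has heard $t_{n-1}$ and $t_{n+1}$, and it sets
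\begin{equation}\label{eq:rec}
t_{n+N}=t_n+L+J_n,\qquad J_n=\Q(\rho d_n),\quad n\ge1.
\end{equation}
We call $J_n$ the \emph{jump}. Equivalently,
\begin{equation}\label{eq:avg}
t_{n+N}=L+\Q(\rho t_{n-1}+\alpha t_n+\rho t_{n+1}).
\end{equation}
The first firing has no predecessor, so $t_N=t_0+L$ and $J_0=0$. For comparison, the rule analyzed in \cite{AS} is $J_n=\Q(\rho(d_n+J_{n-1}))$, although $J_{n-1}$ is first heard at time $t_{n+N-1}$.

By \eqref{eq:rec},
\begin{equation}\label{eq:gap}
g_{n+N}=g_n+J_{n+1}-J_n .
\end{equation}
The entries of the \emph{state} $\sv_n=(g_n,\dots,g_{n+N-1})$ sum to $L+J_n$, so $(\sv_n)$ is a homogeneous Markov chain.

\begin{definition}
A \emph{schedule} is a state whose entries sum to $L$. As in \cite{AS}, a \emph{TDM state} is a schedule with all entries in $\{\ell,\ell+1\}$. A \emph{collision} is a gap $g_n\le0$. Firing $n$ is \emph{extreme} if $|d_n|\ge2K+1$.
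\end{definition}

The initial state is always a fixed schedule. The recursion describes the network until the first collision, but it makes sense for arbitrary integers, and our theorems concern the recursion run forever. We will use two symmetries of it. One adds an integer $c$ to every gap and $cN$ to $L$. The other changes the signs of all gaps, all jumps and $L$. Both preserve $|d_n|$.

\section{Analysis of the Limiting Range}\label{sec:range}
With exact information, the smallest gap never decreases. This is false for \eqref{eq:rec}, because the two ends of a gap are rounded independently. The next lemma shows that these losses cannot accumulate beyond $K$. The induction works because it controls all sums of consecutive gaps together.

\begin{lemma}\label{lem:max}
Suppose the entries of the initial schedule lie between the integers $a$ and $b$. Then, for every possible sequence of jumps and all $0\le i<j$,
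\[
a(j-i)-K\le t_j-t_i\le b(j-i)+K .
\]
In particular, every gap lies in $[a-K,b+K]$.
\end{lemma}
\begin{proof}
By the symmetries it suffices to prove the lower bound with $a=0$. Then $t_0\le\dots\le t_N$ and $L\ge0$. By \eqref{eq:avg}, $t_{n+N}-L$ lies between the minimum and the maximum of $t_{n-1},t_n,t_{n+1}$. Hence $t_j\ge t_0$ for all $j$, and so $t_j\ge t_0+L=t_N$ for $j>N$. This settles the pairs with $i\le N$.

For the other pairs we use induction on $j$. Write $i=m+N$ and $j=n+N$ with $1\le m<n$. There are indices with $|m'-m|\le1$ and $|n'-n|\le1$ such that
\[
t_j-t_i\ge t_{n'}-t_{m'} .
\]
If $m'\le n'$, the right side is at least $-K$ by induction. Otherwise $n=m'=m+1$ and $n'=m$, and the right side is $-g_m$. So we are done unless $n=m+1$ and $g_m\ge K+1$.

In that case let $h=g_m+K\ge2K+1$. By induction $g_{m\pm1}\ge-K$, so $d_m\le h$ and $d_{m+1}\ge-h$. By \eqref{eq:K} we have $\alpha h\ge1$. Therefore $\rho h\le(h-1)/2$ and $\lceil\rho h\rceil\le h/2$. Now \eqref{eq:gap} gives
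\[
t_j-t_i=g_m+J_{m+1}-J_m\ge g_m-2\lceil\rho h\rceil\ge-K.\qedhere
\]
\end{proof}

By Lemma \ref{lem:max}, the set $\mathcal R$ of states reachable from the initial schedule is finite.

\begin{lemma}\label{lem:reach}
Every TDM state is reachable from every state in $\mathcal R$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:reach}.
\end{proof}

\begin{theorem}\label{thm:upper}
From every initial schedule, almost surely
\begin{equation}\label{eq:band}
\ell-K\le g_n\le\ell+1+K
\end{equation}
for all large $n$. From a TDM state, \eqref{eq:band} holds for all $n$. If $r=0$, then almost surely $g_n=\ell$ for all large $n$.
\end{theorem}
\begin{proof}
The chain is finite, so by Lemma \ref{lem:reach} it visits a TDM state almost surely. Apply Lemma \ref{lem:max} from that moment on. If $r=0$, the only TDM state is constant, and all later jumps are zero.
\end{proof}

The next lemma explains why $K$ is the right constant. Except at an extreme firing, the dither can cancel the inertia completely.

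\begin{lemma}\label{lem:mid}
Let $\eta=(1-(2K-1)\alpha)/2>0$. If $d$ is an integer with $|d|\le2K$, then $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$ are both within $1-\eta$ of $\rho d$. Hence, if firing $n$ is not extreme, both the floor and the ceiling of $(t_{n-1}+t_{n+1})/2$ are possible values of $t_{n+N}-L$.
\end{lemma}
\begin{proof}
We have $|d/2-\rho d|=\alpha|d|/2$. For odd $d$, the distance in question is at most $1/2+\alpha(2K-1)/2=1-\eta$. For even $d$, it is at most $\alpha K\le\alpha(2K-1)=1-2\eta$. Finally, $t_n+d_n/2=(t_{n-1}+t_{n+1})/2$.
\end{proof}

Without inertia, a node's new position does not depend on its old one. The firings then split, at least locally, into two interleaved families that do not interact. Rounding one family up and the other down pulls them apart until an extreme firing occurs. This is the idea behind our main result.

\begin{theorem}\label{thm:main}
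Let $r\ne0$. Suppose that $N$ is odd, or $\alpha\ge1/3$, or $N\ge10K+12$. Then, from every initial schedule, almost surely the extreme firings have a positive limiting frequency, and
\[
\liminf_{n\to\infty}g_n=\ell-K,\qquad\limsup_{n\to\infty}g_n=\ell+1+K .
\]
The difference $2K+1$ is the smallest odd integer not below $1/\alpha$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Thus a single spare slot, $r=1$, produces the same long-run range as any other nonzero remainder.

\begin{corollary}\label{cor:coll}
Assume the hypotheses of Theorem \ref{thm:main}, and let $\ell\ge1$.
\begin{enumerate}
\item If $\alpha(2\ell-1)<1$, a collision occurs almost surely from every initial schedule.
\item If $\alpha(2\ell-1)\ge1$, no collision is possible from a TDM state, or from any schedule whose gaps all exceed $K$.
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{eq:K}, $\alpha(2\ell-1)<1$ if and only if $\ell\le K$. The first claim follows from Theorem \ref{thm:main}, and the second from Lemma \ref{lem:max}.
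\end{proof}

\section{Analysis of the Failure Rate and the Convergence Time}\label{sec:rate}
One might hope that extreme firings become rare as $N$ grows, or that another way of rounding avoids them. We address both questions together.

\begin{definition}
An \emph{unbiased rule with variance bound $V$} replaces the jumps in \eqref{eq:rec} by any integer random variables, adapted to a filtration $(\mathcal F_n)$, such that
\[
\Exp{J_n\mid\mathcal F_{n-1}}=\rho d_n,\qquad \mathrm{Var}\{J_n\mid\mathcal F_{n-1}\}\le V .
\]
\end{definition}

Such a rule may depend on the node, on $N$ and $L$, and on the whole history. Dithering is an example with $V=1/4$.

As is usual in the study of rounded diffusion \cite{RSW,FGS,CG}, we write the process as a linear response to the rounding errors $\xi_n=J_n-\rho d_n$. These have mean zero and are orthogonal. Let $u_n=t_n-t_0-nL/N$ and $f(z)=\rho z^{N-1}+\alpha z^N+\rho z^{N+1}$. For $n\ge1$,
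\begin{equation}\label{eq:lin}
u_{n+N}=\rho u_{n-1}+\alpha u_n+\rho u_{n+1}+\xi_n .
\end{equation}
Therefore, as formal power series,
\begin{equation}\label{eq:gf}
(1-z^m)\sum_{n\ge0}u_nz^n=H_m(z)\Big(A(z)+\sum_{n\ge1}\xi_nz^{n+N}\Big),
\end{equation}
where $H_m(z)=(1-z^m)/(1-f(z))$ and $A(z)=\sum_{j=1}^{N-1}u_jz^j-\rho u_1z^N$. The polynomial $A$ is determined by the initial schedule. Let $\|H_m\|^2$ be the sum of the squared coefficients of $H_m$.

\begin{lemma}\label{lem:var}
For $1\le m\le N-1$ we have $\|H_m\|^2\le m/(\alpha(1-\alpha))$. Under any unbiased rule with variance bound $V$,
\[
\limsup_{n\to\infty}\Exp{(u_{n+m}-u_n)^2}\le\frac{Vm}{\alpha(1-\alpha)} .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:var}.
\end{proof}

So over $k$ consecutive firings the times deviate from a straight line by about $\sqrt k$ at most. In $k$ rounds, favorable rounding separates the two interleaved families by an amount proportional to $k$. A bounded number of favorable roundings therefore forces an extreme firing.

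\begin{theorem}\label{thm:rate}
For all $\alpha\in(0,1)$, $\delta\in(0,1/2]$ and $V>0$ there are $N_0$ and $c>0$ with the following property. If $N\ge N_0$ and $\delta\le r/N\le1-\delta$, then for every unbiased rule with variance bound $V$ and every initial schedule,
\[
\liminf_{M\to\infty}\frac1M\sum_{n=1}^M\Prob{|g_n-g_{n-1}|\ge2K+1}\ge c .
\]
For the dithered quantizer, almost surely the firings with $\{g_{n-1},g_n\}=\{\ell-K,\ell+1+K\}$ have limiting frequency at least $c$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:rate}.
\end{proof}

On average there are thus at least $cN$ extreme firings per round. The constant $c$ given by the proof is very small, but by Theorem \ref{thm:upper} the threshold $2K+1$ cannot be raised. In contrast, the divisible case is settled in polynomial time.

\begin{theorem}\label{thm:time}
Let $r=0$, and let the initial gaps be positive. For the dithered quantizer, $T=\min\{n:\sv_n=(\ell,\dots,\ell)\}$ satisfies
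\[
\Exp{T}\le\frac{5N^3(L-N)^2}{4\alpha(1-\alpha)} .
\]
\end{theorem}
\begin{proof}
The values $u_0,\dots,u_N$ span an interval that contains $0$ and has length $R\le\sum_{i<N}\max(\ell-g_i,0)\le L-N$. Since $L/N$ is an integer, \eqref{eq:avg} keeps every $u_n$ in this interval. Put
\[
M_n=\rho u_n+(1-\rho)u_{n+1}+u_{n+2}+\dots+u_{n+N}.
\]
By \eqref{eq:lin}, $M_n-M_{n-1}=\xi_n$. So $M_n$ is a martingale confined to an interval of length $NR$, and $\sum_n\Exp{\xi_n^2}\le N^2R^2/4$. The absolute values of the coefficients of $A$ sum to at most $NR$. Hence \eqref{eq:gf} with $m=1$ gives
\[
\sum_n\Exp{(g_n-\ell)^2}\le\tfrac54N^2R^2\|H_1\|^2 .
\]
Every state before $T$ contains a gap other than $\ell$, and each gap belongs to at most $N$ states. So $T\le N\sum_n(g_n-\ell)^2$, and Lemma \ref{lem:var} completes the proof.
\end{proof}

By Lemma \ref{lem:max}, no collision occurs on the way if all initial gaps exceed $K$.

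\section{A Numerical Example}\label{sec:ex}
Take $N=6$, $L=57$ and $\alpha=0.2$. This case is simulated in \cite{AS}, where all shares end up in $\{9,10\}$. Here $\rho=0.4$ and $K=2$. Theorem \ref{thm:main} does not cover these parameters, but a direct calculation does. Start from the TDM state
\[
\sv_0=(9,10,9,10,9,10).
\]
The jumps $(J_1,\dots,J_6)=(1,-1,1,-1,1,0)$ are possible, and they give
\[
\sv_6=(10,8,11,8,11,9).
\]
Next $(d_7,\dots,d_{11})=(-2,3,-3,3,-2)$. The jumps $(J_7,\dots,J_{12})=(-1,2,-2,2,-1,0)$ are possible, and they give
\[
\sv_{12}=(9,11,7,12,8,10).
\]
By Lemma \ref{lem:reach}, this state almost surely recurs from every initial schedule. By Theorem \ref{thm:upper}, the long-run range of the shares is therefore exactly $[7,12]$. Subtracting $7$ from every gap shows that for $L=15$ the same network suffers a collision almost surely.

\section{Conclusion}\label{sec:end}
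The assumption of exact information in \cite{AS} cannot be dropped. Under the conditions of Theorem \ref{thm:main}, staleness widens the long-run spread from one slot to exactly $2K+1$. Under those of Theorem \ref{thm:rate}, no unbiased rule does better. An improvement must then use conditionally biased rounding, or change the update itself. For example, a node could withhold its firing until it hears its predecessor again, which restores the dynamics of \cite{AS} but makes each firing wait for the previous one. We have not determined the range for all even $N<10K+12$ when $\alpha<1/3$. Nor have we bounded the time until \eqref{eq:band} takes hold from an arbitrary schedule when $r\neq0$.

\appendices
\section{Proof of Lemma \ref{lem:reach}}\label{app:reach}
We combine rounding toward zero, as in \cite{RSW}, with the swaps and compressions of \cite{quant,AS}.

Call a schedule $\qb=(q_0,\dots,q_{N-1})$ \emph{quiet} if $\rho|q_i-q_{i-1}|<1$ for all $i$ modulo $N$. From a quiet schedule zero jumps are possible forever, and they rotate the state. If $q_0\ne q_1$, the jumps $J_1=\operatorname{sign}(q_1-q_0)$ and $J_2=0$ are also possible. They lead to the schedule
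\[
(q_2,\dots,q_{N-1},q_0+J_1,q_1-J_1).
\]
So, up to rotation, a quiet schedule allows a \emph{transfer} of one unit from the larger to the smaller of any two unequal, cyclically adjacent entries.

Take any $\sv\in\mathcal R$ and renumber so that $\sv_0=\sv$. Now $J_0$ need not vanish. Squaring \eqref{eq:gap}, summing by parts, and using $(x-y)^2\le2x^2+2y^2$, we get
\begin{equation}\label{eq:energy}
\|\sv_m\|^2-\|\sv_0\|^2\le B_m-2\sum_{n=1}^{m-1}J_n(d_n-2J_n),
\end{equation}
where $B_m=2(g_{m-1}J_m-g_0J_0+J_0^2+J_m^2)$. The term $B_m$ is bounded because $\mathcal R$ is finite. It vanishes if $\sv_0$ and $\sv_m$ are schedules.

Choose every jump by rounding $\rho d_n$ toward zero. Since $\rho<1/2$, each nonzero jump has $J_n(d_n-2J_n)\ge1$. By \eqref{eq:energy}, only finitely many jumps are nonzero, so a schedule is reachable from $\sv$. Moreover, if we start from a schedule that is not quiet, some jump is nonzero, and we reach a schedule of strictly smaller norm.

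Call a schedule \emph{minimal} if it has the least norm among the schedules reachable from $\sv$. By the last paragraph, it is quiet. Its adjacent entries differ by at most one, since otherwise a transfer would reduce the norm. A transfer therefore swaps two adjacent entries and yields another minimal schedule. It follows that all permutations of a minimal schedule are reachable and minimal. Hence any two of its entries differ by at most one, and its permutations are exactly the TDM states. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
By Lemma \ref{lem:reach}, the states reachable from the TDM states form the unique closed communicating class of the finite chain. In this class \eqref{eq:band} holds, so firing $n$ is extreme exactly when $\{g_{n-1},g_n\}=\{\ell-K,\ell+1+K\}$. By the ergodic theorem, it suffices to show that an extreme firing is reachable from a TDM state.

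Suppose that none is. Then Lemma \ref{lem:mid} applies at every firing of every trajectory from a TDM state. Replacing $g_n$ by $g_n-\ell$ or by $\ell+1-g_n$, we may assume that $\ell=0$ and $1\le L=r\le N/2$.

Call a schedule \emph{simple} if its entries lie in $\{-1,0,1\}$. A simple schedule is quiet, because $2\rho<1$. By the transfers of Appendix \ref{app:reach}, we can redistribute its zeros at will while keeping the cyclic order of the nonzero entries. We can also cancel a $1$ against a $-1$ that is next to it in this order.

\subsection{Odd $N$}
Start from a TDM state. Choose $t_{n+N}-r$ to be the ceiling of $(t_{n-1}+t_{n+1})/2$ when $n+N$ is even, and its floor otherwise. The indices $n-1$, $n+1$ and $n+N$ have the same parity, so the even and odd subsequences evolve separately. Let
\[
a_n=\Big\lfloor\frac{rn}{N-1}\Big\rfloor,\qquad b_n=\Big\lfloor\frac{rn}{N+1}\Big\rfloor .
\]
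Since $2r\le N-1$, both $a_{n+1}-a_{n-1}$ and $b_{n+1}-b_{n-1}$ lie in $\{0,1\}$. Hence
\begin{align*}
a_{n+N}&=r+a_{n+1}=r+\lceil(a_{n-1}+a_{n+1})/2\rceil,\\
b_{n+N}&=r+b_{n-1}=r+\lfloor(b_{n-1}+b_{n+1})/2\rfloor .
\end{align*}
Choose an integer $C$ with $a_n-C\le t_n\le b_n+C$ for $n\le N$. By induction, $t_n\ge a_n-C$ for all even $n$, and $t_n\le b_n+C$ for all odd $n$. Thus $g_{2n}\to-\infty$, contrary to Lemma \ref{lem:max}.

\subsection{The case $\alpha\ge1/3$}
Here $K=1$, and we may assume $N\ge4$. Suppose a schedule begins with $(x,1,0,1)$, where $x\in\{0,-1\}$. The jumps $1,-1,1$ are possible, and they give $g_{N+1}=-1$ and $g_{N+2}=2$. So firing $N+2$ is extreme.

If $r\ge2$, some TDM state begins with $(0,1,0,1)$. If $r=1$, the jumps $1,-1,0$ take $(0,1,0,\dots,0)$ to $(0,\dots,0,1,-1,1)$. Redistributing the zeros and rotating gives a schedule that begins with $(-1,1,0,1)$. In both cases we have a contradiction.

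\subsection{The case $N\ge10K+12$}
We first show how to fold a staircase of $m$ upward steps into three staircases, going up, down and up. We then use the ring to join the two upward ones. Exponents denote repetition.

\emph{Folding.} Let $1\le m\le K+1$. Suppose that a simple schedule, reachable from a TDM state, begins with the block
\begin{equation}\label{eq:block}
0^{2m}\,(0,1)^m\,0^{2m+1}.
\end{equation}
We claim that in $2m$ rounds this block can be turned into
\begin{equation}\label{eq:folded}
(0,1)^m\,(-1,0)^m\,(0,1)^m\,0,
\end{equation}
with all other entries unchanged.

Let $S(x)=\min(m,\max(0,\lfloor x/2\rfloor))$. Values of $S$ at arguments at most two apart differ by at most one. For $0\le k\le2m$ define
\[
X_k(i)=\begin{cases}S(i+k),& i\le0,\\ S(i-k),& i\ge2m,\end{cases}
\]
and for $0\le i\le2m$ define
\[
X_k(i)=\begin{cases}S(2m-|i+k-2m|),& i+k\text{ even},\\ S(|i-k|),& i+k\text{ odd}.\end{cases}
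\]
The definitions agree at $i=0$ and $i=2m$. On $-2m\le i\le4m+1$, the increments of $X_0=S$ are \eqref{eq:block}, and those of $X_{2m}$ are \eqref{eq:folded}. For these $i$ we prescribe
\[
t_{kN+2m+i}=t_0+kL+X_k(i),
\]
and all other nodes make zero jumps.

The values at $i=-2m,-2m+1,4m,4m+1$ do not depend on $k$. So the two end nodes of the block and the nodes outside it see only unchanging gaps in $\{-1,0,1\}$, and their zero jumps are possible. For the remaining nodes and $k<2m$, each step is of one of two kinds. In a \emph{copy}, the values $X_k(i\pm1)$ differ by at most one and $X_{k+1}(i)$ equals one of them. This is possible by Lemma \ref{lem:mid}. In a \emph{stay}, $X_{k+1}(i)=X_k(i)$ and both neighbors are within one of this value. This is possible because $|d|\le2$. The cases are as follows.
\begin{itemize}
\item If $i\notin\{0,2m\}$, then $X_k(i\pm1)$ and $X_{k+1}(i)$ are given by one formula, which depends only on $i+k$ or only on $i-k$. The step is a copy.
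\item If $i=0$ and $k$ is odd, the neighbors are $S(k-1)$ and $S(k+1)$, and the new value is $S(k+1)$. The step is a copy.
\item If $i=0$ and $k$ is even, the neighbors are $S(k-1)$ and $S(|k-1|)$, and $S(k+1)=S(k)$. The step is a stay.
\item If $i=2m$ and $k$ is even, the neighbors are $S(2m-k\pm1)$, and the new value is $S(2m-k-1)$. The step is a copy.
\item If $i=2m$ and $k$ is odd, both neighbors are $S(2m-k+1)$, and $S(2m-k-1)=S(2m-k)$. The step is a stay.
\end{itemize}
This proves the claim. Halfway through the folding,
\begin{equation}\label{eq:peak}
X_m(m)=m,\qquad X_m(m\pm1)=0,
\end{equation}
so some firing has $|d|=2m$.

\emph{Growth.} Say that a simple schedule has \emph{type} $p$ if its nonzero entries read $1^p(-1)^{p-r}$ cyclically. The TDM states have type $r$. Suppose that type $m$ is reachable, where $r\le m\le K$. Such a schedule has $N-2m+r\ge5m+1$ zeros, so we can form the block \eqref{eq:block} and fold it. The nonzero entries become
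\[
1^m(-1)^m\,1^m(-1)^{m-r}.
\]
Cancelling the last group against the one before it leaves $1^{m+r}(-1)^m$ cyclically. After $r-1$ further cancellations we have type $m+1$.

Hence type $\max(r,K+1)$ is reachable. Put $m=K+1$, so that $N\ge10m+2$. This schedule has $N-2m+r$ zeros if $r\le m$, and $N-r\ge N/2$ zeros otherwise. In both cases there are at least $5m+1$. We can therefore form \eqref{eq:block} once more, and \eqref{eq:peak} gives a firing with $|d|=2K+2$. This contradicts the assumption that no extreme firing is reachable. \hfill$\square$

\section{Proof of Lemma \ref{lem:var}}\label{app:var}
For $|z|\le1$, the equation $f(z)=1$ forces $z^{N-1}=z^N=1$, and so $z=1$. This root is simple, since $f'(1)=N$. Hence $H_m$ is analytic on a neighborhood of the closed unit disc. Its coefficients tend to zero, and $\|H_m\|^2$ is the mean of $|H_m|^2$ on the unit circle.

On the circle, $f(z)=z^Na$ with $a=1-\rho|1-z|^2\ge2\alpha-1$. Thus $1-|f|^2=(1-a)(1+a)\ge2\alpha\rho|1-z|^2$. With $P(z)=1+z+\dots+z^{m-1}$, we obtain for $z\ne1$
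\[
|H_m|^2\le\frac{|P|^2}{2\alpha\rho}\cdot\frac{1-|f|^2}{|1-f|^2}=\frac{|P|^2}{\alpha(1-\alpha)}\operatorname{Re}\frac{1+f}{1-f}.
\]
For $0<s<1$, the function
\[
\operatorname{Re}\frac{1+sf}{1-sf}=1+2\operatorname{Re}\sum_{j\ge1}s^jf^j
\]
is nonnegative, has mean one, and has no nonzero frequency of modulus below $N-1$. The function $|P|^2$ has mean $m$ and degree $m-1<N-1$. So their product has mean $m$. Letting $s\to1$ and applying Fatou's lemma proves the first claim.

For the second, take the coefficient of $z^{n+m}$ in \eqref{eq:gf}. The contribution of $A$ tends to zero. That of the $\xi_j$ has mean zero and second moment at most $V\|H_m\|^2$. \hfill$\square$

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}
The symmetries preserve the class of unbiased rules. So we may assume that $\ell=0$ and $\theta=L/N\in[\delta,1/2]$. Let $B=V/(\alpha(1-\alpha))$. Choose an even integer $w$, depending only on $\alpha,\delta,V$, so large that $k=w^2/2-1$ and $W=\delta k/2$ satisfy
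\[
\delta k\ge K+2,\qquad 8Bw^3/W^2<1/2 .
\]
Put $N_0=w^2+1$.

\emph{Flat windows.} Call $n$ \emph{flat} if $|u_{n+i}-u_n|\le W$ for $0\le i\le w^2=2k+2$. This event belongs to $\mathcal F_n$, because $w^2\le N$. If $n$ is not flat, then one of the following differences exceeds $W/2$ in modulus:
\begin{itemize}
\item $u_{n+jw}-u_n$ for $1\le j\le w$, each of lag at most $w^2$;
\item $u_{n+i}-u_{n+w\lfloor i/w\rfloor}$ for $1\le i\le w^2$, each of lag below $w$.
\end{itemize}
By Lemma \ref{lem:var} and Chebyshev's inequality, the upper limit of the probability of this is at most $8Bw^3/W^2$. So every large $n$ is flat with probability at least $1/2$.

\emph{Favorable jumps.} Fix such a large $n$. Put $X_h(i)=t_{n+hN+i}-t_n-hL$ for $0\le h\le k$ and $h\le i\le2k+2-h$. Consider the triangle of $(k+1)^2$ distinct firings
\begin{equation}\label{eq:tri}
n+hN+i,\qquad 0\le h\le k,\quad h<i<2k+2-h .
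\end{equation}
For such a firing with $h<k$, let $\mu=(X_h(i-1)+X_h(i+1))/2$. Call the firing \emph{favorable} if it is extreme, or if
\begin{align*}
X_{h+1}(i)&\ge\lceil\mu\rceil&&\text{when $h+1+i$ is even},\\
X_{h+1}(i)&\le\lfloor\mu\rfloor&&\text{when $h+1+i$ is odd}.
\end{align*}
These two conditions read $J\ge\lceil d/2\rceil$ and $J\le\lfloor d/2\rfloor$. By Lemma \ref{lem:mid}, an unfavorable jump deviates from its conditional mean by at least $\eta$ in a specified direction. By Cantelli's inequality, each firing is therefore favorable with conditional probability at least $p=\eta^2/(V+\eta^2)$, given the past. So with probability at least $p^{(k+1)^2}/2$, the index $n$ is flat and all firings in \eqref{eq:tri} with $h<k$ are favorable.

\emph{Separation.} We claim that on this event \eqref{eq:tri} contains an extreme firing. Suppose there is none with $h<k$. Then
\begin{align*}
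X_h(i)&\ge\lfloor\theta(i+h)-W\rfloor&&\text{for $h+i$ even},\\
X_h(i)&\le\lceil\theta(i-h)+W\rceil&&\text{for $h+i$ odd}.
\end{align*}
For $h=0$ this follows from flatness. For the inductive step, the bounds at $i-1$ and $i+1$ differ by at most one, because $2\theta\le1$. The ceiling of their mean is thus the larger of them and the floor is the smaller, and these are the required bounds for row $h+1$. At the apex of the triangle we obtain
\begin{align*}
d&=X_k(k)+X_k(k+2)-2X_k(k+1)\\
&>4\theta k-4W-4\ge2\delta k-4\ge2K .
\end{align*}
So the apex is extreme, which proves the claim.

For all large $n$, the expected number of extreme firings in \eqref{eq:tri} is thus at least $p^{(k+1)^2}/2$. Averaging over $n$ proves the first assertion with
\[
c=\frac{p^{(k+1)^2}}{2(k+1)^2}.
\]
For the dithered quantizer the chain is finite and has a unique closed communicating class. Hence the frequency of extreme firings converges almost surely to a constant, which is at least $c$ by bounded convergence. By Theorem \ref{thm:upper}, all but finitely many extreme firings have gaps $\ell-K$ and $\ell+1+K$. \hfill$\square$

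\end{document}
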